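# Limits to the consistency of smoothing splines under continuous-time working correlations for longitudinal data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the working covariance is a fixed matrix, the generalised least squares smoothing spline for clustered data is consistent, and misspecification changes only the constants in its bias and variance (Lin et al., 2004). We determine how far this extends to a stationary working correlation function, without a nugget term, evaluated at irregular visit times. We consider splines of order $p\geq2$ and a fixed number $m\ge2$ of visits. The joint density of the times and the eigenvalues of the true covariance are bounded away from zero and infinity. Risk is the conditional mean squared error, maximised over time and over a Sobolev ball. For Matérn and powered exponential working correlations with index $0<\nu<1$, we find the exact order of the risk under the best smoothing parameter. The usual rate holds if and only if $\nu<1/4$. For a cubic spline, the continuous-time autoregressive correlation slows the rate from $n^{-3/4}$ to $(n\log^2n)^{-3/5}$. For every strictly positive definite, twice differentiable working correlation, no nonrandom sequence of smoothing parameters makes the risk tend to zero. In the Matérn family, consistency in this sense is possible exactly when $\nu\le1$.

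*Some key words:* Asymptotic bias and variance; Consistency; Irregular visit times; Longitudinal data; Lower bound; Nugget effect; Smoothing spline regression; Working correlation.

## 1. INTRODUCTION

Much of the appeal of marginal methods for longitudinal data is that the working covariance need not be correct (Liang & Zeger, 1986). In nonparametric regression, Welsh et al. (2002) and Wang (2003) showed how spline and kernel estimators can gain efficiency from the within-cluster correlation. Lin et al. (2004) connected the two methods and derived the asymptotic bias and variance of the generalised least squares smoothing spline. They found that any working covariance matrix gives consistency, with the same rate as for independent data. Later work treats regression splines (Huang et al., 2007; Zhu et al., 2008) and local linear estimators (Chen et al., 2008). Optimal rates for sparse, noisy observations are given by Cai & Yuan (2011) and Patilea & Saidi (2026).

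The working matrix of Lin et al. (2004) is the same for all subjects. With irregular visits, it is more natural to evaluate a correlation function at each subject's own times, and exponential and Gaussian functions are standard choices (Diggle, 1988). Theory that allows subject-specific matrices, such as that of Huang et al. (2007), typically keeps their eigenvalues away from zero. Without a nugget term this condition fails, because some subjects have two visits close together.

Three questions arise. First, is the eigenvalue condition only a technical convenience? Secondly, if it is not, how much is lost, and can the smoothing parameter be chosen to recover the loss? Thirdly, can a working correlation destroy consistency even though the mean model is correct?

Known failures of estimating equations have other causes, namely ill-defined correlation parameters (Crowder, 1995) and dependence of the mean on covariates at other visits (Pepe & Anderson, 1994). Neither is present here. The dangers of smooth covariances without a nugget are familiar in kriging (Stein, 1999; Gramacy & Lee, 2012). We know of no earlier rates or consistency threshold for the longitudinal problem.

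Section 2 describes the model. In § 3 we obtain the bias and variance under a rough working correlation, and in § 4 we give matching upper and lower bounds for the best attainable risk. Section 5 proves inconsistency under smooth working correlations and locates the boundary between the two cases. Section 6 contains concluding remarks, and all proofs are in the Appendix.

## 2. THE SMOOTHING SPLINE WITH A CONTINUOUS-TIME WORKING CORRELATION

### 2.1. *The model*

There are $n$ independent subjects, each seen at a fixed number $m\ge2$ of times, and

$$Y_{ij}=\theta(T_{ij})+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).$$

Write $Y_i$, $T_i$, $\varepsilon_i$ and $g(T_i)$ for the $m$-vectors belonging to subject $i$, and $T$ for the whole design. The following is assumed throughout.

*Condition 1.* The $T_i$ have a common density on $[0,1]^m$ that is bounded away from zero and infinity. Given $T$, the $\varepsilon_i$ are independent with mean zero and covariances $\Sigma_i$, whose eigenvalues lie in a fixed compact subset of $(0,\infty)$.

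This allows the fixed true covariance of Lin et al. (2004). It also allows any serial process of bounded variance observed with measurement error.

The working covariance $V_i$ has entries $\rho(T_{ij}-T_{ik})$, where $\rho$ is a fixed, continuous, strictly positive definite correlation function on the line. Thus $V_i$ is almost surely nonsingular. Sections 3 and 4 use a further condition.

*Condition 2.* For some $0<\nu<1$, the function $\rho$ has a spectral density that is at least $c(1+\omega^2)^{-\nu-1/2}$. For $0<|x|\le1$ it is twice differentiable, with $|\rho'(x)|\le C|x|^{2\nu-1}$ and $|\rho''(x)|\le C|x|^{2\nu-2}$.

Condition 2 holds for $\exp(-|x/a|^{2\nu})$ and for the Matérn correlation, whose spectral density is proportional to $(a^{-2}+\omega^2)^{-\nu-1/2}$. At $\nu=1/2$ both reduce to the continuous-time first-order autoregression.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $\lambda$ or $t$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to such constants. We write $X_n\asymp_p x_n$ if $X_n/x_n$ and $x_n/X_n$ are both $O_p(1)$. Euclidean and $L^2[0,1]$ norms are $|\cdot|$ and $\|\cdot\|$.

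### 2.2. *The estimator and its risk*

Let $p\ge2$. On the Sobolev space $H^p[0,1]$ define

$$P(f,g)=\int_0^1f^{(p)}g^{(p)},\qquad A(f,g)=\sum_{i=1}^nf(T_i)^{\rm T}V_i^{-1}g(T_i),\qquad M=A+n\lambda P,$$

and abbreviate $P(g,g)$ to $P(g)$, and so on. The generalised least squares smoothing spline $\hat\theta$ minimises

$$\sum_{i=1}^n\{Y_i-g(T_i)\}^{\rm T}V_i^{-1}\{Y_i-g(T_i)\}+n\lambda P(g).$$

Let $G_t$ represent evaluation at $t$, so that $M(G_t,g)=g(t)$ for all $g$. The normal equations give

$$\hat\theta(t)=\sum_{i=1}^nW_i(t)^{\rm T}Y_i,\qquad W_i(t)=V_i^{-1}G_t(T_i),\qquad \operatorname{var}\{\hat\theta(t)\mid T\}\asymp\sum_{i=1}^n|W_i(t)|^2. \tag{1}$$

The conditional bias is $-n\lambda P(\theta,G_t)$. Its largest absolute value over $P(\theta)\le1$ is $b(t)=n\lambda P(G_t)^{1/2}$, and

$$b^2(t)\le n\lambda G_t(t),\qquad G_t(t)=M(G_t)=\sup_g g^2(t)/M(g). \tag{2}$$

We measure performance by

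$$R_n(\lambda)=\sup_{0\le t\le1}\big[b^2(t)+\operatorname{var}\{\hat\theta(t)\mid T\}\big].$$

Under working independence, the best order of $R_n(\lambda)$ is $n^{-(2p-1)/(2p)}$. We call this the usual rate.

## 3. THE BIAS AND VARIANCE UNDER A ROUGH WORKING CORRELATION

Define

$$J(h)=\int_0^1(x+h)^{-2\nu}dx,\qquad Q(h)=\int_0^1(x+h)^{-4\nu}dx.$$

As $h\to0$, the order of $J(h)$ is $1$, $\log(1/h)$ or $h^{1-2\nu}$ according as $\nu$ is below, at or above $1/2$. The order of $Q(h)$ is $1$, $\log(1/h)$ or $h^{1-4\nu}$ according as $\nu$ is below, at or above $1/4$. The effective bandwidth $h$ is the unique solution of $\lambda=h^{2p}J(h)$.

**PROPOSITION 1.** *Assume Conditions 1 and 2, fix $0<\zeta<1/4$, and let $\mathcal H_n=[n^{-1/2+\zeta},n^{-\zeta}]$.*

(i) *With probability tending to one, simultaneously for all $t\in[0,1]$ and $h\in\mathcal H_n$,*

$$b^2(t)\asymp h^{2p-1},\qquad \operatorname{var}\{\hat\theta(t)\mid T\}\gtrsim\frac{Q(h)}{nhJ^2(h)}.$$

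(ii) *For any nonrandom sequence $h\in\mathcal H_n$,*

$$\sup_t\operatorname{var}\{\hat\theta(t)\mid T\}\asymp_pS_n(h)=\frac{Q(h)}{nhJ^2(h)}+1(\nu>\tfrac12)\,n^{4\nu-4}h^{4\nu-6}. \tag{3}$$

*The lower bound in (3) holds uniformly over $h\in\mathcal H_n$.*

*Remark 1.* The variance in Proposition 4 of Lin et al. (2004) is proportional to $\tau/(nh\eta^2)$. There $\eta$ and $\tau$ are weighted sums of the diagonal entries of $V^{-1}$ and of $V^{-1}\Sigma V^{-1}$. At a visit whose nearest neighbour is at distance $\delta$, these entries are of order $\delta^{-2\nu}$ and at least $\delta^{-4\nu}$. The first term of (3) has the same form, with both singularities cut off at $\delta=h$.

*Remark 2.* The second term of (3) has no counterpart for a fixed working matrix. A single subject with two visits about $1/n$ apart is enough to produce it.

## 4. THE BEST RATE ATTAINABLE BY ANY SMOOTHING PARAMETER

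The next result places no restriction on $\lambda$, which may be chosen after seeing the design.

**PROPOSITION 2.** *Under Conditions 1 and 2, $\inf_{\lambda>0}R_n(\lambda)\asymp_pr_n$, where $r_n$ is given in Table 1. This order is attained by a nonrandom sequence $\lambda_n$.*

Table 1. *Variance and best risk, with $q=2p-1$ and $\nu_*=(6p-1)/(8p)$*

| Working index | Order of $S_n(h)$ | $r_n$ |
|---|---|---|
| $0<\nu<1/4$ | $(nh)^{-1}$ | $n^{-q/(q+1)}$ |
| $\nu=1/4$ | $(nh)^{-1}\log(1/h)$ | $(n/\log n)^{-q/(q+1)}$ |
| $1/4<\nu<1/2$ | $(nh^{4\nu})^{-1}$ | $n^{-q/(q+4\nu)}$ |
| $\nu=1/2$ | $\{nh^2\log^2(1/h)\}^{-1}$ | $(n\log^2n)^{-q/(q+2)}$ |
| $1/2<\nu\le\nu_*$ | $(nh^2)^{-1}+n^{4\nu-4}h^{4\nu-6}$ | $n^{-q/(q+2)}$ |
| $\nu_*<\nu<1$ | $(nh^2)^{-1}+n^{4\nu-4}h^{4\nu-6}$ | $n^{-4(1-\nu)q/(q+6-4\nu)}$ |

*Remark 3.* The usual rate survives if and only if $\nu<1/4$. Under the autoregressive working correlation, the effective local sample size is $nh^2$ up to logarithms. This is the number of subjects with two visits in the window, so the variance behaves as if there were two covariates. By Proposition 1(i), this inflation occurs at every $t$.

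*Remark 4.* Replacing $V_i$ by $V_i+\tau_0I$, for any fixed $\tau_0>0$, restores the usual rate for every $\rho$. The value of $\tau_0$ need not be correct. This is verified after the proof of Proposition 4.

## 5. INCONSISTENCY UNDER A SMOOTH WORKING CORRELATION

### 5.1. *Non-negligible weights*

Call $\rho$ *smooth* if $1-\rho(x)=O(x^2)$ as $x\to0$. This is equivalent to twice differentiability of $\rho$, and to a finite second spectral moment. Examples are the Gaussian and rational quadratic correlations, and the Matérn correlations with $\nu>1$. For these, some single observation keeps a weight of order one however large $n$ is.

**PROPOSITION 3.** *Assume Condition 1, let $\rho$ be smooth, and let $n>p$.*

(i) *For every $\lambda_0$ there is a constant $C$ such that, for all nonrandom $0<\lambda\le\lambda_0$ and all $x>0$,*

$$\operatorname{pr}\Big\{\max_{i,j}\sup_t|W_{ij}(t)|\le x\Big\}\le Cx.$$

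(ii) *There is a constant $C$ such that $\operatorname{pr}\{R_n(\lambda)\le x\}\le Cx^{1/2}$ for all nonrandom $\lambda>0$ and all $x>0$.*

(iii) *If the errors are conditionally normal, there is a fixed, infinitely differentiable $\theta$ for which $\operatorname{pr}(\|\hat\theta-\theta\|_\infty\le x)\le Cx^{1/2}$ for all such $\lambda$ and $x$.*

### 5.2. *The boundary of consistency*

**PROPOSITION 4.** *Assume Condition 1. Suppose either that $\rho$ has a spectral density that is at least $c(1+\omega^2)^{-3/2}$, or that $m=2$ and $\rho$ is not smooth. Then $R_n(\lambda_n)\to0$ in probability for some nonrandom sequence $\lambda_n$.*

*Remark 5.* Propositions 3 and 4 give two exact criteria for the existence of such a sequence. In the Matérn family, for every $m\ge2$, it exists if and only if $\nu\le1$. For $m=2$ and arbitrary $\rho$, it exists if and only if $\rho$ is not smooth.

### 5.3. *A Cauchy limit*

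A smooth working correlation treats a difference quotient between close visits as a measurement of $\theta'$ with bounded variance. Its actual error has Cauchy tails, so averaging does not reduce it. With two visits we can show that the resulting failure affects integrated error as well, even if $\lambda$ is chosen from the responses.

**PROPOSITION 5.** *Let $m=2$, let the times be independent and uniform, and let $\varepsilon_i\sim N(0,\Sigma)$ independently of $T$, with $\Sigma$ nonsingular. Let $\rho$ be smooth, $\theta\in H^p$ and $0<\zeta<1$. There are a function $\mu\in L^2[0,1]$ and variables $Z_n$, converging in law to a nondegenerate centred Cauchy distribution, such that*

$$\|\mu\|\inf_{\lambda\ge n^{-1+\zeta}}\|\hat\theta-\theta\|\ge|Z_n|-o_p(1).$$

*If $n\lambda^2\to\infty$, then $\int\mu(\hat\theta-\theta)=Z_n+o_p(1)$.*

## 6. DISCUSSION

These results do not contradict Lin et al. (2004), whose working matrix is fixed. They show where the conclusions of that paper stop. Along the Matérn family, its rate extends exactly to $\nu<1/4$, and consistency, measured by $R_n$, extends exactly to $\nu\le1$. In practice, a continuous-time working covariance should include a nugget whenever visits can be close and measurement error is possible.

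We have treated $\rho$ as fixed and have not studied estimation of its parameters. Proposition 3 concerns nonrandom $\lambda$ and the maximum error over $t$; Proposition 5 relaxes both restrictions, but only for two visits and $\lambda\ge n^{-1+\zeta}$. For $\nu>\nu_*$, the rate at a fixed $t$ may be faster than that in Table 1, and we have not determined it.

## APPENDIX

### *Proofs*

*Preliminaries.* Let $X$ be an auxiliary centred Gaussian process with covariance $\rho$. Call subject $i$ *spread* if $T_{i2},\dots,T_{im}$ are at mutual distances at least $1/(4m)$. Given $(T_{i1},T_{i2})$, this has probability at least $c$.

Divide $[0,1]^2$ into squares of side $\ell=1/\lfloor n^{1/2}/\log n\rfloor$. Let $\Omega$ be the event that every square contains at most $Cn\ell^2$ pairs $(T_{ij},T_{ik})$ with $j\ne k$, and at least $cn\ell^2$ pairs $(T_{i1},T_{i2})$ from spread subjects. Since $n\ell^2\ge\log^2n$, Chernoff's inequality gives $\operatorname{pr}(\Omega)\to1$.

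Under Condition 2, put $\kappa=\min(1,2\nu)$ and $\beta=2\nu-\kappa$. Relation (A1) below is a form of local nondeterminism (Berman, 1973).

**LEMMA A1.** *Assume Condition 2. Let $t_1,\dots,t_m\in[0,1]$ have smallest spacing $d>0$, and let $V=\{\rho(t_j-t_k)\}$, $g\in\mathbb R^m$ and $w=V^{-1}g$. Then*

$$g^{\rm T}V^{-1}g\asymp|g|^2+\sum_{j\ne k}\frac{(g_j-g_k)^2}{|t_j-t_k|^{2\nu}}, \tag{A1}$$

$$|w|\lesssim d^{-\beta}\Big(|g|+\sum_{j\ne k}\frac{|g_j-g_k|}{|t_j-t_k|^{\kappa}}\Big). \tag{A2}$$

*If the points are spread and $\delta=|t_1-t_2|\le1/(8m)$, then*

$$|g_1-g_2|\lesssim\delta^{2\nu}|w|+\delta|g|. \tag{A3}$$

*If $\nu\le1/2$, then $|g_1-g_2|\lesssim\delta^{2\nu}|w|$ for every configuration.*

*Proof.* Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\sum_j a_j\phi(t_j)\Big|^2\lesssim\operatorname{var}\Big\{\sum_ja_jX(t_j)\Big\}\int|\hat\phi(\omega)|^2(1+\omega^2)^{\nu+1/2}d\omega. \tag{A4}$$

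For (A1) and (A2), order the points. Put $d_0=1$ and $\xi_0=X(t_1)$, and for $1\le j<m$ put $d_j=t_{j+1}-t_j$ and $\xi_j=X(t_{j+1})-X(t_j)$.

Take $\phi$ to rise smoothly from 0 to 1 on $[t_j,t_{j+1}]$, or on $[-1,0]$ if $j=0$, and to return to 0 on $[1,2]$. Then $|\hat\phi(\omega)|\lesssim(1+|\omega|)^{-1}(1+d_j|\omega|)^{-2}$, so the integral in (A4) is $O(d_j^{-2\nu})$. Hence $\operatorname{var}(\sum_ka_k\xi_k)\gtrsim a_j^2d_j^{2\nu}$ for each $j$. Also $\operatorname{var}(\xi_j)\lesssim d_j^{2\nu}$. The covariance matrix $\Gamma$ of the $\xi_j/d_j^\nu$ therefore has eigenvalues bounded away from zero and infinity. This gives (A1) with adjacent differences, and the triangle inequality gives the stated form.

If $\nu\le1/2$, then $\rho$ is Hölder continuous of order $2\nu$ on $[-1,1]$. Together with $g=Vw$, this proves the last assertion. If $\nu>1/2$, then $\rho'$ is Hölder continuous of order $2\nu-1$. In both cases $|\operatorname{cov}(\xi_j,\xi_k)|\lesssim d_j^\kappa d_k^\beta$ for $d_j\le d_k$. Thus

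$$|\Gamma_{jk}|\lesssim\exp\{-(\kappa-\nu)|\log(d_j/d_k)|\},\qquad \kappa-\nu>0.$$

For $j\neq k$, every term of the $(j,k)$ cofactor contains a product of entries along a path from $j$ to $k$. By Cramer's rule and the triangle inequality, $\Gamma^{-1}$ obeys the same bound. The $(j,k)$ entry of $\operatorname{cov}(\xi)^{-1}$ is consequently $O\{\min(d_j,d_k)^{-\beta}\max(d_j,d_k)^{-\kappa}\}=O(d^{-\beta}d_k^{-\kappa})$. Undoing the differencing gives (A2).

For (A3), return to the original labels. Rows $2,\dots,m$ of $Vw=g$ form a well-conditioned system for $(w_1+w_2,w_3,\dots,w_m)$, with right-hand side $O(|g|+\delta^\kappa|w|)$. The difference of the first two rows is

$$g_1-g_2=(w_1-w_2)\{1-\rho(\delta)\}+O\Big(\delta\sum_{j\ge3}|w_j|\Big).$$

Since $1+\kappa\ge2\nu$, this proves (A3). □

Put $v=\{nhJ(h)\}^{-1}$. The orders of $J$ show that

$$rJ(r)/\{hJ(h)\}\gtrsim(r/h)^{1-\nu}\qquad(0<h\le r\le2). \tag{A5}$$

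Partition $[0,1]$ into cells $I_k$ of common length between $h/2$ and $h$. Let $\bar g_k$ be the mean of $g$ on $I_k$, and let $s_k=\sup_{I_k}|g'|$. Define

$$\varpi^2(r)=\sup_{0\le\delta\le\min(r,1)}\int_0^{1-\delta}\{g(x+\delta)-g(x)\}^2dx.$$

A *bump of width $r$ at $t$* is a function $\phi=\chi\{(\cdot-t)/r\}$, where $\chi$ is fixed, smooth and supported in $[-1,1]$. Unless stated otherwise, $\chi(0)=1$.

**LEMMA A2.** *Assume Condition 2. On $\Omega$, for large $n$, the following hold for all $h\in\mathcal H_n$, $g\in H^p$ and $h\le r\le2$:*

$$n\|g\|^2+nJ(r)\varpi^2(r)\lesssim M(g), \tag{A6}$$

$$h^2\sum_ks_k^2+h^3\|g''\|^2+\|g\|_\infty^2\lesssim vM(g). \tag{A7}$$

*The mean of $g$ on any subinterval of length $r$ has square at most $CM(g)/\{nrJ(r)\}$. Moreover, a bump of any width $r\in[\ell,1]$ satisfies*

$$A(\phi)\lesssim nrJ(r),\qquad P(\phi)\lesssim r^{1-2p}. \tag{A8}$$

*Proof.* Let $F=\iint\{g(x)-g(y)\}^2(|x-y|+h)^{-2\nu}dx\,dy$. For $\delta\le r$, start from

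$$\{g(x+\delta)-g(x)\}^2\le2\{g(x+\delta)-g(y)\}^2+2\{g(x)-g(y)\}^2.$$

Integrating against $(|x-y|+r)^{-2\nu}$ gives $J(r)\varpi^2(r)\lesssim F$. The scaled Sobolev inequalities, applied to $g-\bar g_k$ on each cell, give

$$h^2\|g'\|^2\le h^3\sum_ks_k^2,\qquad h^3\sum_ks_k^2+h^4\|g''\|^2\lesssim\varpi^2(h)+h^{2p}P(g). \tag{A9}$$

On an interval $I$ of length $\ell$, the squared oscillation of $g$ is at most $\ell\int_Ig'^2$. Compare each point of a small square with the data pairs in that square. By $\Omega$ and (A1),

$$nF+n\|g\|^2\lesssim A(g)+nJ(h)\ell^2\|g'\|^2.$$

By (A9), the last term is at most $C(\ell/h)^2\{nF+n\lambda P(g)\}$. Since $\ell/h\to0$, its first part can be absorbed on the left. This proves (A6), and (A9) then bounds the first two terms of (A7).

The means of $g$ on nested intervals of lengths $r$ and $r'\le2r$ differ by at most $\varpi(r')/r^{1/2}$. Double the interval repeatedly until it is $[0,1]$, and sum the differences using (A5) and (A6). This proves the assertion about means. Taking $r=h$ completes (A7).

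Finally, consider a pair of visits at distance $\delta$, at least one of which is in the support of $\phi$. It contributes $O\{(\delta+r)^{-2\nu}\}$ to (A1). Summing with the counts in $\Omega$ gives the first part of (A8), and the second follows by scaling. □

*Proof of Proposition 1.* We work on $\Omega$ and write $g=G_t$. By (2), (A7) and (A8) with $r=h$,

$$g(t)=M(g)\asymp v,\qquad \|g\|_\infty+h\|g'\|_\infty\lesssim v,\qquad |g'(x)-g'(y)|\lesssim\frac vh\Big(\frac{|x-y|}h\Big)^{1/2}. \tag{A10}$$

*Bias.* Equation (2) gives $b^2(t)\lesssim n\lambda v=h^{2p-1}$. For a bump $\phi$ of width $ah$ at $t$,

$$1=M(g,\phi)\le\{g(t)A(\phi)\}^{1/2}+b(t)P(\phi)^{1/2}. \tag{A11}$$

By (A5) and (A8), the first term is at most $1/2$ for a small constant $a$. Hence $b^2(t)\gtrsim h^{2p-1}$.

*Lower bound on the variance at every $t$.* The target is $nhv^2Q(h)$. Suppose first that $\nu>1/4$. By Lemma A2 and (A5), the mean of $g$ on an interval of length $Kh$ containing $t$ is at most $g(t)/2$, for a large constant $K$. Thus $|g'|\gtrsim v/h$ at some point. By (A10), this persists on an interval of length $ch$.

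At least $c'nh^2$ spread subjects have $T_{i1}$ in the first third of that interval and $T_{i2}$ in the last third. Since $h\to0$, (A3) gives $|W_i(t)|\gtrsim vh^{-2\nu}$ for each of them. By (1), the variance is at least a multiple of $nh^{2-4\nu}v^2\asymp nhv^2Q(h)$.

Now let $\nu\le1/4$. For any $\nu$, (A6) and (A7) give

$$\sum_k\sup_{I_k}g^2\lesssim M(g)/(nh). \tag{A12}$$

Here the right-hand side is $O(v^2)$, so $|g|\le g(t)/4$ outside a bounded number of cells. Also $g\ge g(t)/2$ on an interval of length $ch$ containing $t$. Each of the remaining cells is joined to this interval by at least $c'nh^2$ pairs $(T_{i1},T_{i2})$. By the last assertion of Lemma A1, the variance is at least $nhv^2\{cQ(h)-Ch^{1-4\nu}\}$. As $h^{1-4\nu}=o\{Q(h)\}$, part (i) follows.

*Lower bound from one subject.* Let $\nu>1/2$. Some spread subject $i$ has $\delta=|T_{i1}-T_{i2}|=O_p(n^{-1})$. Let $L(f)$ be the difference quotient of $f$ at these two times, and let $\psi$ represent $L$ with respect to $M$. Then

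$$L(\psi)=M(\psi)=\sup_fL^2(f)/M(f)\asymp v/h^2.$$

The upper bound follows from (A7). The lower bound uses a bump of width $h$ at $T_{i1}$ with $\chi(x)=x$ near zero.

Thus $\psi'\gtrsim v/h^2$ at some point. The bound on $\|\psi''\|$ in (A7) extends this to an interval of length $ch$. There is therefore a $t$ with $|L(G_t)|=|\psi(t)|\gtrsim v/h$. By (A3) and (A10), $|W_i(t)|\gtrsim\delta^{-\beta}v/h$. Since $n^{2\beta}v^2/h^2\asymp n^{4\nu-4}h^{4\nu-6}$, the lower bound in (3) follows. It is uniform in $h$ because $i$ does not depend on $h$.

*Upper bound on the variance.* Let $d_i$ now denote the smallest spacing of subject $i$. Put $r_j=(j+1)h$, $e_n=1(\nu>1/2)n^{2\beta}$ and

$$U_{kl}=\sum_i\sum_{j\ne j'}d_i^{-2\beta}\,1(T_{ij}\in I_k,\ T_{ij'}\in I_l).$$

We claim that, uniformly in $k$ and $l$,

$$U_{kl}\le O_p(1)\big(nh^2r_{|k-l|}^{-2\beta}+e_n\big). \tag{A13}$$

For $\nu\le1/2$ this follows from $\Omega$. Otherwise put $x_n=n^{-1+\zeta/2}$. The expected number of subjects with $d_i<x_n$ and a visit in a given cell is $O(nhx_n)=O(n^{-\zeta/2})$. A binomial tail bound and a union bound show that, with probability tending to one, no cell has more than a fixed number of them. Since $\max_id_i^{-1}=O_p(n)$, they contribute $O_p(e_n)$, uniformly in $k$ and $l$.

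The other subjects contribute independent summands bounded by $Cx_n^{-2\beta}$. Bound $d_i^{-2\beta}$ by the sum of $|T_{ij}-T_{ij'}|^{-2\beta}$ over pairs and integrate. The total mean is $O(nh^2r_{|k-l|}^{-2\beta})$ if $\beta<1/2$, and is $O(nh\int_{x_n}^1x^{-2\beta}dx)=o(e_n)$ if $\beta\ge1/2$. By Bernstein's inequality, with probability tending to one, every such sum is at most twice its mean plus $Cx_n^{-2\beta}\log n$. The last quantity is $o(e_n)$, which proves (A13).

Put $a_{kl}=|\bar g_k-\bar g_l|+hs_k+hs_l$. For $x\in I_k$ and $y\in I_l$,

$$\frac{|g(x)-g(y)|}{|x-y|^\kappa}\lesssim\frac{a_{kl}}{r_{|k-l|}^{\kappa}},\qquad\text{and}\qquad\sum_{|k-l|=j}a_{kl}^2\lesssim\frac{M(g)}{nhJ(r_j)},$$

where the second bound uses Jensen's inequality, (A6) and (A7). Combining these with (A2), (A12) and (A13) gives

$$\sum_i|W_i(t)|^2\le O_p(1)M(g)\Big\{h^{-2\beta}+\frac{e_n}{nh^2}+\sum_j\frac{h\,r_j^{-4\nu}}{J(r_j)}+\frac{e_n}{nh}\sum_j\frac{r_j^{-2\kappa}}{J(r_j)}\Big\}.$$

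The first and third terms in braces are $O\{Q(h)/J(h)\}$. When $e_n\neq0$, we have $\kappa=1$ and $J(r)\asymp r^{-\beta}$ with $\beta<1$, so the other two terms are $O(e_nv/h^2)$. As $M(g)\lesssim v$ uniformly in $t$, this proves (3). □

*Proof of Proposition 2.* Choose $\zeta$ small, depending on $p$ and $\nu$. The minimum of $h^{2p-1}+S_n(h)$ over $\mathcal H_n$ has order $r_n$. Proposition 1 therefore gives the upper bound, and the lower bound over $h\in\mathcal H_n$. We treat the other bandwidths on $\Omega$.

Let $h>h_1=n^{-\zeta}$. By (2), $G_t(t)$ decreases with $\lambda$, so (A11) applies with a bump of width $ah_1$. It gives $b^2(t)\gtrsim n^{-\zeta(2p-1)}$, which exceeds $r_n$ for small $\zeta$.

Let $h<h_0=n^{-1/2+\zeta}$ and $\nu\ge1/4$. Choose a subject with $h_0\le|T_{i1}-T_{i2}|\le2h_0$, and a bump $\phi$ of width $h_0$ at $T_{i1}$. If $(f_k)$ is an $M$-orthonormal basis with $f_1$ proportional to $\phi$, then

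$$\sum_jW_{ij}(T_{ij})=\sum_kf_k(T_i)^{\rm T}V_i^{-1}f_k(T_i)\ge\frac{\phi(T_i)^{\rm T}V_i^{-1}\phi(T_i)}{M(\phi)}\gtrsim\frac{h_0^{-2\nu}}{nh_0J(h_0)}.$$

By (1), $R_n(\lambda)$ is at least a multiple of the square of the last expression. For $1/4\le\nu<1/2$, that square is at least $cn^{-1/2-3\zeta}$, whereas $r_n\lesssim n^{-3/5}$. For $\nu\ge1/2$, it is at least $cn^{-4\zeta}/\log^2n$. Both bounds suffice for small $\zeta$.

If $\nu<1/4$, take a bump of width $r=n^{-1/(2p)}$ at $t$. For every $\lambda$,

$$1\le\Big|\sum_iW_i(t)^{\rm T}\phi(T_i)\Big|+b(t)P(\phi)^{1/2}\lesssim R_n(\lambda)^{1/2}\{(nr)^{1/2}+r^{1/2-p}\}.$$

Hence $R_n(\lambda)\gtrsim n^{-(2p-1)/(2p)}$. This last argument applies to any working covariance. □

The next lemma is a finite-scale relative of the lower bounds for level sets of difference quotients in Bourgain & Nguyen (2006) and Brezis et al. (2021). We prove it directly.

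**LEMMA A3.** *Let $D$ be a continuous pseudometric on $[0,1]$, with $D(y,y')\ge a$ whenever $y\le1/4$ and $y'\ge3/4$. For $x>0$, the set $E=\{(y,y'):D(y,y')>x(y-y')^2\}$ has area $|E|\ge\min\{2^{-10},a/(128x)\}$.*

*Proof.* Suppose that $|E|<2^{-10}$, and take $0<\iota<2^{-10}-|E|$. Let $e(y)$ be $\iota$ plus the measure of $\{y':(y,y')\in E\}$.

Start at $c_0=0$. Given $c_k\le7/8$, let $u_k$ be the smallest of $\iota,2\iota,4\iota,\dots$ such that $e(y_k)\le u_k$ for some $y_k\in[c_k,c_k+u_k]\cap[0,1]$. Set $c_{k+1}=c_k+u_k$.

By minimality, and because $e\ge\iota$, we have $e>u_k/2$ on $[c_k,c_k+u_k/2]\cap[0,1]$. Since $\int e<2^{-10}$, it follows that $u_k\le1/16$ and $\sum_ku_k^2\le4\int e$. The construction ends at some $N$, with $y_0\le1/4$ and $y_N\ge3/4$.

Take a subinterval of $[0,1]$ of length $2(u_k+u_{k+1})$ containing $y_k$ and $y_{k+1}$. Its length exceeds $e(y_k)+e(y_{k+1})$, so it contains a point that forms a pair in $E$ with neither of them. Hence $D(y_k,y_{k+1})\le8x(u_k+u_{k+1})^2$. Summing gives $a\le32x\sum_ku_k^2\le128x(|E|+\iota)$. Let $\iota\to0$. □

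*Proof of Proposition 3.* We show that a new subject has a chance of order at least $\min\{1,(nx)^{-1}\}$ of receiving a weight larger than a multiple of $x$, whatever the existing design. We then use exchangeability.

*Test functions.* Let $\Phi$ consist of the convolutions $\rho*k$, with $k$ smooth and compactly supported. Such a function $\phi$ is smooth and equals $\operatorname{cov}\{X(\cdot),\int kX\}$. Therefore $A(\phi)\le n\operatorname{var}(\int kX)$ for every design.

Let $L$ be a nonzero finite combination of point evaluations. Strict positive definiteness shows that the continuous function $s\mapsto L\{\rho(\cdot-s)\}$ is not identically zero. Hence $L(\phi)\neq0$ for some $\phi\in\Phi$.

*A new subject.* Fix the $n$ existing subjects and let $\lambda\le\lambda_0$. For a new subject with times $T_*$ and working matrix $V_*$, put $z(t)=V_*^{-1}G_t(T_*)$. Write $\|z\|_\infty$ for the maximum over coordinates and over $t$. We claim that

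$$\operatorname{pr}(\|z\|_\infty>8x\mid T)\ge c\min\{1,(nx)^{-1}\}. \tag{A14}$$

Write $T_*=(y,y',t_3,\dots,t_m)$. Restrict $y$ and $y'$ to $[0,1/4]$, and restrict $t_3,\dots,t_m$ to fixed disjoint closed subintervals of $[1/2,1]$ of positive length. Let $X(y)-\sum_{j\ge3}\pi_j(y)X(t_j)$ be the residual from linear prediction, and let $\sigma(y)$ be its standard deviation. By compactness, the $\pi_j$ are bounded and $c\le\sigma\le1$. Define

$$L_y(g)=\Big\{g(y)-\sum_{j\ge3}\pi_j(y)g(t_j)\Big\}\Big/\sigma(y),\qquad D(y,y')=\sup_t|L_y(G_t)-L_{y'}(G_t)|.$$

Since $\rho$ is smooth, $y\mapsto X(y)$ is Lipschitz in mean square. Projection and normalisation preserve this property here. Thus $\varrho=\operatorname{cov}\{L_y(X),L_{y'}(X)\}$ satisfies $1-\varrho\lesssim(y-y')^2$. From $G_t(T_*)=V_*z(t)$ and the orthogonality of the residuals to $X(t_3),\dots,X(t_m)$,

$$L_y(G_t)-L_{y'}(G_t)=(1-\varrho)\{z_1(t)\sigma(y)-z_2(t)\sigma(y')\}.$$

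Consequently, $\|z\|_\infty\le8x$ implies $D(y,y')\le Cx(y-y')^2$.

Now let $y\le1/16$ and $y'\ge3/16$, and let $\psi$ represent $L=L_y-L_{y'}$. This $\psi$ is a combination of $m$ functions $G_t$ with bounded coefficients, so

$$D(y,y')\gtrsim L(\psi)=\sup_fL^2(f)/M(f)\gtrsim n^{-1}.$$

For the last step, compactness provides finitely many $\phi\in\Phi$ such that every such $L$ has $|L(\phi)|\ge c$ for one of them. Each satisfies $M(\phi)\le Cn$. Apply Lemma A3, rescaled to $[0,1/4]$, and integrate over $t_3,\dots,t_m$. The lower bound on the design density gives (A14).

*Adding one or two subjects.* Hold the penalty coefficient $n\lambda$ fixed. Add one or two subjects, with visit times $t_a$, to a design with representers $G_t$. Let $z(t)$ stack their vectors as defined above, and let $w(t)$ stack their actual weights in the enlarged design. The new representer is $G_t-\sum_aw_a(t)G_{t_a}$. Hence

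$$w(t)=z(t)-\sum_aw_a(t)z(t_a),\qquad\|w-z\|_\infty\le2m\|w\|_\infty\|z\|_\infty. \tag{A15}$$

In particular, if either norm is at most $1/(4m)$, the other is at most twice as large.

*Exchangeability.* Let $x\le1/(16m)$ and draw $n+1$ subjects. Let $E_i$ be the event that all weights in the design without $i$ are bounded by $x$, while subject $i$ has $\|z\|_\infty>8x$ relative to that design.

These events are disjoint. Indeed, suppose that $E_i$ and $E_k$ both occur, and let $B$ be the design without either subject. All weights in $B\cup\{i\}$ and in $B\cup\{k\}$ are bounded by $x$. By (A15), both subjects have $\|z\|_\infty\le2x$ relative to $B$. Adding them together gives them weights bounded by $4x$. A third use of (A15) gives $\|z\|_\infty\le8x$ for $i$ relative to $B\cup\{k\}$, which contradicts $E_i$.

Let $\alpha$ be the probability in part (i). By disjointness and (A14),

$$1\ge(n+1)\operatorname{pr}(E_{n+1})\ge c\,\alpha\min(n,x^{-1}).$$

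The weights at each $t$ sum to one, so $\alpha=0$ if $x<1/(nm)$. The case $x>1/(16m)$ is trivial. This proves (i).

*Parts (ii) and (iii).* Taking $L$ to be a $p$th divided difference, choose $\theta\in\Phi$ that is not a polynomial of degree below $p$ on $[0,1]$. Scale it so that $P(\theta)\le1$. The function $\bar\theta=E(\hat\theta\mid T)$ minimises $A(\theta-g)+n\lambda P(g)$. Comparison with $g=0$ gives $P(\bar\theta)\le C/\lambda$.

By Taylor's theorem, $\bar\theta$ is uniformly within $C\lambda^{-1/2}$ of a polynomial of degree below $p$. Hence $\|\bar\theta-\theta\|_\infty\ge c$ for all $\lambda$ above some constant $\lambda_0$. Together with (i) and (1), this proves (ii).

For normal errors and $\lambda\le\lambda_0$, outside an event of probability $Cx^{1/2}$ some $\hat\theta(t)$ has conditional standard deviation at least $cx^{1/2}$. It then lies within $x$ of $\theta(t)$ with conditional probability at most $Cx^{1/2}$. For $\lambda>\lambda_0$, use the fact that a normal variable with absolute mean at least $c$ lies in $[-x,x]$ with probability $O(x)$, uniformly in its variance. This proves (iii). □

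*Proof of Proposition 4.* Let $\Lambda_i=\sup\{|V_i^{-1}g(T_i)|:\|g\|_{H^2}\le1\}$. We first show that

$$x\operatorname{pr}(\Lambda_i>x)\to0\qquad(x\to\infty). \tag{A16}$$

If $m=2$ and $\delta=|T_{i1}-T_{i2}|$, diagonalising $V_i$ gives $\Lambda_i\lesssim1+\delta/\{1-\rho(\delta)\}$. If $\rho$ is not smooth, Fatou's lemma in the spectral representation gives $\{1-\rho(\delta)\}/\delta^2\to\infty$ as $\delta\to0$. This proves (A16).

In the other case, $V_i$ dominates a multiple of the covariance matrix of a Matérn process $X_1$ of index one. Let $\sigma_j$ be the conditional standard deviation of $X_1(T_{ij})$ given its values at the subject's other visits. Apply (A4), with $\nu=1$, to an extension of $g$. It gives $g(T_i)^{\rm T}V_i^{-1}g(T_i)\lesssim\|g\|_{H^2}^2$, and the Cauchy–Schwarz inequality then gives $\Lambda_i\lesssim\max_j\sigma_j^{-1}$.

Let $\delta$ be the distance from $T_{ij}$ to its nearest neighbour. A bump of width $\delta$ in (A4) gives $\sigma_j\gtrsim\delta$. For small $\delta$, the increment of $X_1$ between these two visits has variance of order $\delta^2\log(1/\delta)$. Its covariance with any value of $X_1$ is $O(\delta)$. Hence $\sigma_j/\delta\to\infty$ as $\delta\to0$, uniformly over configurations in which the other $m-1$ visits are at least $a>0$ apart. It follows that $\limsup_{u\to0}u^{-1}\operatorname{pr}(\sigma_j<u)\le Ca$. Letting $a\to0$ proves (A16).

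Truncating at $n$ and using (A16) gives $\sum_i\Lambda_i^2=o_p(n^2)$.

Now let $\lambda\le1$, and in this proof put $h=\lambda^{1/(2p)}$. Since $V_i\le mI$, on $\Omega$ we have $n\|g\|^2\lesssim A(g)+n\ell^2\|g'\|^2$. Also $h^2\|g'\|^2+h\|g\|_\infty^2\lesssim\|g\|^2+\lambda P(g)$. Provided that $\ell/h\to0$, these inequalities and (2) give

$$M(g)\gtrsim n\{\|g\|^2+\lambda P(g)\},\qquad G_t(t)\lesssim(nh)^{-1},\qquad b^2(t)\lesssim h^{2p-1}. \tag{A17}$$

In particular, $\|G_t\|_{H^p}\lesssim(n\lambda)^{-1}$. For fixed $\lambda$, therefore,

$$R_n(\lambda)\lesssim h^{2p-1}+(n\lambda)^{-2}\sum_i\Lambda_i^2=h^{2p-1}+o_p(1).$$

Letting $\lambda_n\to0$ sufficiently slowly proves the proposition. □

For Remark 4, and for working independence, (A17) still holds. The working matrix now dominates a multiple of $\Sigma_i$, so the variance is at most $CA(G_t)\le CG_t(t)$. Taking $h=n^{-1/(2p)}$ gives the usual rate.

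*Proof of Proposition 5.* Here $\{1-\rho(x)\}/x^2$ has a positive finite limit at zero and is bounded away from zero and infinity on $(0,1]$. Put $a_i=V_i^{-1}T_i$ and $\delta_i=T_{i1}-T_{i2}$. Then

$$a_i^{\rm T}g(T_i)=k(\delta_i)\{g(T_{i1})-g(T_{i2})\}+\frac{T_{i1}+T_{i2}}{2\{1+\rho(\delta_i)\}}\{g(T_{i1})+g(T_{i2})\},$$

where $k(x)=x/[2\{1-\rho(x)\}]$ is odd and asymptotic to a positive multiple of $1/x$ at zero. The variables $a_i^{\rm T}\varepsilon_i$ are independent, identically distributed and symmetric, and $x\operatorname{pr}(|a_i^{\rm T}\varepsilon_i|>x)$ has a positive finite limit. By the stable limit theorem, $Z_n=n^{-1}\sum_ia_i^{\rm T}\varepsilon_i$ has a nondegenerate centred Cauchy limit.

Since $k$ is odd, the integral of $k(x-y)$ over $\{y\in[0,1]:|x-y|>\iota\}$ is bounded by $C|\log\{x/(1-x)\}|$, and it converges as $\iota\to0$. Thus there is a $\mu\in L^2$ such that $E\{a_i^{\rm T}g(T_i)\}=\int\mu g$ for continuously differentiable $g$.

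Put $\Delta_n(g)=n^{-1}\sum_ia_i^{\rm T}g(T_i)-\int\mu g$ and $u=\hat\theta-\theta$. The function $t\mapsto t$ is not penalised, and its normal equation reads

$$\int\mu u+\Delta_n(u)=Z_n. \tag{A18}$$

For a sinusoid $f_l$ of frequency proportional to $l$,

$$E|\Delta_n(f_l)|^2\lesssim n^{-1}\{1+E\min(l^2,\delta_1^{-2})\}\lesssim(1+|l|)/n.$$

Extend $g$ periodically to a larger interval, expand it in a Fourier series, and apply the Cauchy–Schwarz inequality. This shows that $\Delta_n$ has norm $O_p(n^{-1/2})$ as a functional on $H^s$, for every $s>1$.

The functional $g\mapsto n^{-1}\sum_i\varepsilon_i^{\rm T}V_i^{-1}g(T_i)$ on $H^p$ has conditional mean squared norm at most $Cn^{-2}\sum_i\delta_i^{-2}=O_p(1)$. Also $|A(\theta,g)|\lesssim n\|g\|_{H^p}$. The normal equations therefore give $M(\hat\theta)\le O_p(n)\|\hat\theta\|_{H^p}$. By (A17) at $\lambda=1$, we have $M(g)\gtrsim n\min(\lambda,1)\|g\|_{H^p}^2$ on $\Omega$. Hence, uniformly in $\lambda$,

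$$\|u\|_{H^p}\le O_p(1)/\min(\lambda,1).$$

If $n\lambda^2\to\infty$, then $\Delta_n(u)=o_p(1)$, and (A18) proves the second assertion.

For the first, choose $1<s<2$ with $s(1-\zeta)<1$. The interpolation inequality $\|u\|_{H^s}\lesssim\|u\|^{1-s/2}\|u\|_{H^2}^{s/2}$ gives $|\Delta_n(u)|\le o_p(1)(1+\|u\|)$, uniformly over $\lambda\ge n^{-1+\zeta}$. Thus (A18) gives $|Z_n|\le\{\|\mu\|+o_p(1)\}\|u\|+o_p(1)$. Finally, $\|\mu\|>0$ because $\int t\mu(t)\,dt=E(T_i^{\rm T}V_i^{-1}T_i)>0$, and the result follows. □
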